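# Counterfactuals at No-Interference Rates Under Network Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the effects of counterfactual treatment assignments can be learned from one observational cross-section of a network when both selection and outcomes exhibit endogenous peer effects. Outcomes are generated by finitely many latent response types whose probabilities are unknown $\beta$-smooth functions of $k$ continuous covariates. This covers finite-action games with nonparametric payoffs and subcritical interactions on bounded-degree networks. The structural parameters need not be identified, and selection is restricted only by unconfoundedness and overlap. If the network's local patterns recur and $\beta>k/2$, unit-level mean potential outcomes under all $2^n$ assignments are simultaneously estimable at rate $(\log n/n)^{\beta/(2\beta+k)}$, the optimal rate without interference. Under further conditions, the global treatment effect has a finite-sample confidence interval of length $O_p(n^{-1/2})$. The key result is that approximate neighborhood interference holds in a relative form, uniformly over an infinite-dimensional model.

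## 1 Introduction

A planner who has watched a program spread through a network wants to know what a different allocation would have achieved. Two features make this hard. With peer effects in selection, the confounders include the whole network and every unit's covariates. With endogenous peer effects in outcomes, each outcome can depend on all $n$ treatments, and the data reveal only one of the $2^n$ assignments.

Leung and Loupos (2022), henceforth LL, propose a model with both features. They assume approximate neighborhood interference (ANI), meaning that influence decays with network distance, and argue that it suffices to adjust for neighborhoods of radius $O(\log n)$. Their limit theory concerns exposure contrasts and takes the first-stage convergence rates as given. Their causal interpretation of these contrasts requires conditionally independent treatments, which selection games of complete information generally violate. It remains open whether such models deliver counterfactual effects at the usual rates.

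Truncation cannot settle the question. A neighborhood of radius $\log n$ may contain a power of $n$ units, in which case no fully treated neighborhood of that size appears in the data. This paper shows that the behavioral models motivating LL have additional structure that removes the obstacle.

### 1.1 Contributions

Theorem 1 provides a confidence band for $E[Y_i(d)\mid X,A]$ that holds simultaneously over units $i$ and assignments $d$. Its width is the optimal sup-norm rate for a regression on own covariates with independent data (Stone, 1982). No model of selection is needed, and selection need not satisfy ANI.

Theorem 2 gives intervals of length $O_p(n^{-1/2})$ for average effects, including the effect of treating everyone. The smoothness threshold is the same as without interference.

Both rest on Theorem 3. Let $f$ be the difference between the outcome regressions of two candidate models. ANI says that units beyond distance $L$ change $f$ by at most $C\rho^L$. Theorem 3 improves this to $C\rho^L\|f\|_\infty$, with one constant for all covariate spaces and all pairs of models. Distant units therefore cannot conceal a discrepancy, however small it is. Comparing outcomes across neighborhoods of a fixed radius suffices at every sample size.

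The outcome model is more restrictive than LL's. Degrees are bounded, the map from types to mean outcomes is known up to finitely many parameters, and a unit's continuous covariates affect others only through its type. The constants in the rates are not explicit. With continuous covariates, the procedure shows what is statistically attainable but is not computationally efficient. With discrete covariates, least squares can be used (Proposition 2).

### 1.2 Related Literature

Ogburn et al. (2024) and Emmenegger et al. (2025) study observational networks with interference of bounded range. Wang, Gu and Otsu (2024) derive rates for graph neural networks when the true regression has a fixed number of layers. Auerbach and Tabord-Meehan (2021) match on rooted neighborhoods across many independent networks.

Under long-range interference, Leung (2022a) introduces ANI, and Leung (2022b) estimates global effects from cluster-randomized experiments at rates slower than $n^{-1/2}$. Tchetgen Tchetgen, Fulcher and Shpitser (2021) and Bhattacharya and Sen (2024) estimate the parameters of Markov random fields and then compute effects. Leung (2024) studies when exposure contrasts are causal. Menzel (2025) relates local experimental responses to equilibrium effects, which they determine in the linear-in-means model. To my knowledge, no earlier result attains the no-interference rate for all unit-level counterfactuals in a nonparametric equilibrium model.

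The proof of Theorem 3 uses the finite generation of ideals of analytic functions, a device that goes back to Bautin (see Françoise and Yomdin, 1997). For finite-dimensional analytic models, Sontag (2002) shows that finitely many experiments suffice for identification, and Cârstea (2026) derives Hölder stability from uniqueness. Here a Hölder bound would lose the rate, and the parameter is infinite-dimensional.

Section 2 defines the model and estimator. Section 3 gives the rates, Section 4 presents the result behind them, and Section 5 concludes.

The network $A$ is undirected with degrees at most $\Delta\ge2$. The $r$-neighborhood of a unit is the subnetwork induced on the units within path distance $r$ of it. Constants $c,C>0$ do not depend on $n$ or on parameter values and may change between lines.

## 2 Setup

Unit $i\in\{1,\dots,n\}$ has treatment $D_i\in\{0,1\}$, potential outcomes $Y_i(d)$ for $d\in\{0,1\}^n$, and outcome $Y_i=Y_i(D)$. Its covariates are $X_i=(W_i,V_i)$, where $W_i$ lies in a finite set $\mathcal W$ and $V_i\in[0,1]^k$. The case $k=0$ is allowed. The econometrician observes $(Y,D,X,A)$.

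A *position* $G$ is a connected, possibly infinite network with degrees at most $\Delta$, a distinguished unit called the ego, and a value $W_j$ for each unit. Write $G^r$ for the ego's $r$-neighborhood and $G_i$ for the observed component of $i$ with $i$ as ego. Isomorphisms, denoted $\cong$, preserve the ego, the links and the $W_j$.

Each unit has a latent type $U_i$ in a finite set $\mathcal U$. In a finite position, the ego's mean outcome under assignment $d$ and types $u$ is $g_\gamma(G,d,u)$. The function $g$ is known and invariant to relabeling, and $\gamma$ lies in a compact subset $\Gamma$ of Euclidean space. When types are independent with distributions $p_j$, the mean outcome is

$$M_\gamma(G,d,p)=\sum_u g_\gamma(G,d,u)\prod_{j\in G}p_j(u_j).\tag{1}$$

Let $\mathcal P$ be a compact convex set of distributions on $\mathcal U$. The parameter is $\theta=(\gamma,\pi)$, where $\pi(w,v)\in\mathcal P$ is the type distribution at covariates $(w,v)$. The space $\Theta$ consists of all such pairs for which each coordinate of $\pi(w,\cdot)$ has Hölder norm $\|\cdot\|_\beta$ at most $B$. Define

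$$\mu_\theta(i,d)=M_\gamma\big(G_i,d,(\pi(X_j))_j\big).$$

**Example 1 (Nonparametric Game).** Units play a game of complete information with finitely many actions. Unit $i$'s payoff is an unknown function of its own action, of $(d_i,X_i,\varepsilon_i)$, and of the multiset of its neighbors' (action, treatment, $W$) triples. Given $(D,X,A)$, the shocks $\varepsilon_i$ are independent, of any dimension, and have an unknown law depending on $X_i$. The outcome is a known function of the action with values in $[0,1]$, so actions may be partly unobserved.

Let $U_i$ be $i$'s table of best responses, with ties broken by a fixed order. There are finitely many tables, so finiteness of $\mathcal U$ places no further restriction on payoffs.

Given the treatments and discrete covariates, call a unit *sensitive* if its best response varies with its neighbors' actions. Let $\mathcal P$ contain the distributions under which this has probability at most $\bar p$ for every value of these arguments, and suppose $(\Delta-1)\bar p<1$. As in Leung (2019), the game splits into separate games on *clusters*, the connected components of sensitive units. A known, label-invariant and possibly random solution rule is applied independently to each cluster's game. An example is the least equilibrium under strategic complementarities.

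**Example 2 (Heterogeneous Linear-in-Means).** Let $Y_i=\lambda_i\bar Y_i+h_i+\varepsilon_i$, where $\bar Y_i$ is the average outcome of $i$'s neighbors, or zero if there are none. The coefficient $\lambda_i$ is an unknown function of $(U_i,d_i,W_i)$ with $|\lambda_i|\le\bar\lambda<1$. The term $h_i\in[-1,1]$ is an unknown function of that triple and the multiset of the neighbors' triples. The vector $\gamma$ lists the values of these two functions. Given $(D,X,A)$, all types and errors are independent, $U_i\sim\pi(X_i)$, and $\varepsilon_i\in[-1,1]$ has mean zero.

Because (1) is a polynomial in $p$, it is defined for complex $p$. Let $\mathcal P_\epsilon$ be the set of complex vectors that sum to one and have $\ell_1$-distance less than $\epsilon$ from $\mathcal P$. Let $\Gamma_\epsilon$ be the complex $\epsilon$-neighborhood of $\Gamma$. Write $p^{j,u}$ for $p$ with $p_j$ replaced by the point mass at $u$.

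**Assumption 1 (Analytic ANI).** There exist $\epsilon,\rho\in(0,1)$ and $C_0$ such that $g_\gamma$ extends holomorphically to $\Gamma_\epsilon$, and the following hold for all finite $G$, all $d$, $\gamma\in\Gamma_\epsilon$ and $p_j\in\mathcal P_\epsilon$.

(a) $|M_\gamma(G,d,p)|\le C_0$, and $|M_\gamma(G,d,p)-M_\gamma(G^r,d,p)|\le C_0\rho^r$ for all $r$.

(b) For all $j,u,u'$, the sum of $|M_\gamma(G,d,p^{j,u})-M_\gamma(G,d,p^{j,u'})|$ over all choices of ego in $G$ is at most $C_0$.

Part (a) requires ANI to survive small complex perturbations, in the spirit of Dobrushin and Shlosman (1987). It extends $M_\gamma$ to infinite positions as a uniform limit, with the same bounds. Part (b) bounds a unit's total influence.

**Assumption 2 (Unconfoundedness and Errors).** For some $\theta_0\in\Theta$, $E[Y_i(d)\mid D,X,A]=\mu_{\theta_0}(i,d)$ for all $i,d$. For a known constant $\sigma>0$, the errors $\xi_i=Y_i-\mu_{\theta_0}(i,D)$ satisfy $E[e^{t'\xi}\mid D,X,A]\le e^{\sigma^2\|t\|_2^2/2}$ for all $t\in\mathbb R^n$.

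**Proposition 1.** *If the true parameter lies in $\Theta$, Assumptions 1 and 2 hold in Example 1 for any $\rho\in((\Delta-1)\bar p,1)$ and in Example 2 for any $\rho\in(\bar\lambda,1)$.*

*Proof.* See §SA.1. ∎

### 2.1 Estimands

The first target is the entire array $\mu_{\theta_0}(i,d)$. For a subpopulation $\mathcal M_n$ determined by $(W,A)$, define the losses

$$\mathcal L_{\max}(\theta,\theta')=\max_{i\in\mathcal M_n}\max_d|\mu_\theta(i,d)-\mu_{\theta'}(i,d)|,$$

$$\mathcal L_{\rm avg}(\theta,\theta')=\frac1n\sum_{i=1}^n\max_d|\mu_\theta(i,d)-\mu_{\theta'}(i,d)|.$$

The second target is $\tau_{\theta_0}$, where for two assignments $d^1,d^0$ determined by $(W,A)$,

$$\tau_\theta=\frac1n\sum_{i=1}^n\big(\mu_\theta(i,d^1)-\mu_\theta(i,d^0)\big),\qquad\mathcal L_\tau(\theta,\theta')=|\tau_\theta-\tau_{\theta'}|.$$

The global treatment effect has $d^1=(1,\dots,1)$ and $d^0=(0,\dots,0)$. These targets are causal however strongly treatments are correlated.

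### 2.2 Estimator

The estimator matches predicted and observed outcomes on average within groups of units. Fix $\alpha\in(0,1)$ and a loss $\mathcal L$. For a nonempty collection $\mathcal I$ of nonempty groups and $x\in\mathbb R^n$, let

$$\|x\|_{\mathcal I}=\max_{I\in\mathcal I}\frac{|\sum_{i\in I}x_i|}{\sigma\sqrt{2|I|\log(2|\mathcal I|/\alpha)}},$$

$$w(\mathcal I)=\sup\big\{\mathcal L(\theta,\theta'):\|\mu_\theta(\cdot,D)-\mu_{\theta'}(\cdot,D)\|_{\mathcal I}\le2\big\}.$$

Let $\hat{\mathcal I}$ minimize $w$, with ties broken by a fixed order, and set

$$\hat w=w(\hat{\mathcal I}),\qquad\hat\Theta=\{\theta\in\Theta:\|Y-\mu_\theta(\cdot,D)\|_{\hat{\mathcal I}}\le1\}.$$

Choosing the comparison to minimize a worst-case width given the design follows Donoho (1994) and Armstrong and Kolesár (2021). Since $\hat{\mathcal I}$ depends only on $(D,X,A)$, Assumption 2, a union bound and the triangle inequality give, for every $n$,

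$$P(\theta_0\in\hat\Theta\mid D,X,A)\ge1-\alpha,\qquad\mathcal L(\theta,\theta')\le\hat w\ \text{ for all }\theta,\theta'\in\hat\Theta.\tag{2}$$

Thus the ranges of $\mu_\theta(i,d)$ and $\tau_\theta$ over $\hat\Theta$ are simultaneous confidence sets. A minimizer $\hat\theta$ of $\|Y-\mu_\theta(\cdot,D)\|_{\hat{\mathcal I}}$ has loss at most $\hat w$ with probability at least $1-\alpha$. The task is to bound $\hat w$.

## 3 Asymptotic Theory

As $n\to\infty$, the function $g$, the space $\Theta$ and the constants in the assumptions are fixed. The parameter $\theta_0$ and the law of $(D,V)$ may vary with $n$, so the rates are uniform in both.

**Assumption 3 (Overlap).** There are latent i.i.d. triples $(R_i,D_i^*,V_i^*)$, independent of $(W,A)$, such that $(D_i,V_i)=(D_i^*,V_i^*)$ whenever $R_i=1$. Here $R_i\sim\mathrm{Ber}(\kappa)$ with $\kappa>0$, and $(D_i^*,V_i^*)$ is independent of $R_i$ and uniform on $\{0,1\}\times[0,1]^k$.

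This is a lower bound on densities in disguise. Suppose the density of $V_i$ given $(V_1,\dots,V_{i-1},W,A)$ is uniformly bounded below, which permits homophily. Suppose also that one of the following holds.

- $P(D_i=1\mid D_1,\dots,D_{i-1},X,A)$ is uniformly bounded away from zero and one.
- $D$ is an arbitrarily selected equilibrium of a game whose shocks are independent given $(X,A)$, and each treatment is strictly dominant for each unit with conditional probability uniformly bounded below.

Writing each conditional law as a mixture with a uniform component gives Assumption 3. The strength of peer effects in selection is otherwise unrestricted.

For a set $\mathcal G$ of positions, let $r_i$ be the supremum of the $r$ such that $G_i^r\cong G^r$ for some $G\in\mathcal G$, with $r_i=-1$ if there is none. Let $e_n=n^{-1}\sum_i\rho^{r_i}$.

**Assumption 4 (Recurrence).** There is a fixed set $\mathcal G$ such that $e_n=O_p(n^{-1/2})$, and for each $G\in\mathcal G$ and $r$ there is $c>0$ with $P(\#\{i:G_i^r\cong G^r\}\ge cn)\to1$.

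**Example 3.** Let the $W_i$ be i.i.d. and independent of $A$.

(a) Place $n$ points uniformly on a square of area $n$, link pairs within a fixed distance, and delete the links of units with more than $\Delta$ neighbors. Let $\mathcal G$ contain every position that has positive probability for some $n$. Each appears as an isolated component in a positive fraction of disjoint subsquares, so Assumption 4 holds with $e_n=0$.

(b) On a square lattice wrapped on a torus, let $\mathcal G$ contain the infinite lattices with all possible covariate values. Then $r_i\ge c\sqrt n$ for all $i$.

(c) For a random $\Delta$-regular graph with $\Delta\ge3$, let $\mathcal G$ contain the infinite regular trees with all possible covariate values. Since $P(r_i<r)\le C(\Delta-1)^{2r}/n$, Assumption 4 holds if $\rho\le1/(\Delta-1)$.

Let $\delta_n=(\log n/n)^{\beta/(2\beta+k)}$ if $k\ge1$ and $\delta_n=n^{-1/2}$ if $k=0$.

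**Theorem 1.** *Suppose Assumptions 1(a) and 2–4 hold and $\beta>k/2$. Then (2) holds with*

$$\hat w=O_p(\delta_n)\ \text{ for }\mathcal L_{\rm avg},\qquad\hat w=O_p\Big(\delta_n+\max_{i\in\mathcal M_n}\rho^{r_i}\Big)\ \text{ for }\mathcal L_{\max}.$$

*Proof.* See §SA.3. ∎

In Examples 3(a) and 3(b), the band has width $O_p(\delta_n)$ for every unit and assignment. For general networks and $k\ge1$, this holds on $\mathcal M_n=\{i:\rho^{r_i}\le\delta_n\}$, which omits a fraction at most $e_n/\delta_n=o_p(1)$ of units. When no unit is sensitive, Example 1 contains ordinary nonparametric regression, for which $\delta_n$ is the optimal sup-norm rate.

The theorem also applies to targeting. Maximizing $n^{-1}\sum_i\mu_{\hat\theta}(i,d)$ over any set of feasible assignments has regret at most $2\mathcal L_{\rm avg}(\hat\theta,\theta_0)$, whatever the complexity of that set.

For average effects, the next condition replaces Assumption 3.

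**Assumption 5 (Design).** There are latent $S_i$ in a fixed finite set $\mathcal S$ such that, given $(W,A)$, the pairs $(V_i,S_i)$ are independent with laws depending only on $W_i$, and $P(S_i=s\mid W_i)\ge\kappa$ for all $s$. There are i.i.d. pairs $(R_i,D_i^*)$, distributed as in Assumption 3 and independent of $(V,S,W,A)$, with $D_i=D_i^*$ whenever $R_i=1$. One of the following holds.

(a) $D$ is independent of $V$ given $(S,R,D^*,W,A)$.

(b) For every $G\in\mathcal G$ and $r$, some finite $\tilde G\in\mathcal G$ has $\tilde G^r\cong G^r$.

Case (a) covers selection games with payoffs as in Example 1 and the dominance condition above. Interactions may have any strength, and the equilibrium may be any unknown function of the best-response tables and $(W,A)$. The label $S_i$ encodes the table that $i$ uses when $R_i=0$, with labels split at random if needed so that all have positive probability. Case (b) allows arbitrary selection subject to overlap, and it holds in Example 3(a).

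**Theorem 2.** *Suppose Assumptions 1, 2, 4 and 5 hold and $\beta>k/2$. Then (2) holds for $\mathcal L_\tau$ with $\hat w=O_p(n^{-1/2})$.*

*Proof.* See §SA.3. ∎

No smoothness is imposed on selection. In that case root-$n$ estimation fails for $\beta<k/2$ even without interference (Robins et al., 2009).

**Proposition 2.** *Suppose Assumptions 1(a) and 2–4 hold, $k=0$, and $P(e_n=0)\to1$. Then any minimizer $\tilde\theta$ of $\sum_i(Y_i-\mu_\theta(i,D))^2$ satisfies $\max_{i,d}|\mu_{\tilde\theta}(i,d)-\mu_{\theta_0}(i,d)|=O_p(n^{-1/2})$.*

*Proof.* See §SA.3. ∎

## 4 Receptive Field

In this section $[0,1]^k$ is replaced by an arbitrary set $\mathcal V$, and $\pi:\mathcal W\times\mathcal V\to\mathcal P$ is an arbitrary function. A *configuration* $\omega=(G,d,v)$ is a position $G\in\mathcal G$ with a treatment $d_j$ and a value $v_j\in\mathcal V$ for each unit. Let

$$\mu_\theta(\omega)=M_\gamma\big(G,d,(\pi(W_j,v_j))_j\big),\qquad\|f\|=\sup_\omega|f(\omega)|.$$

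Write $\omega\sim_L\omega'$ if some isomorphism of the two $L$-neighborhoods preserves $d$ and $v$.

**Theorem 3.** *Under Assumption 1(a), for every set of positions $\mathcal G$ there is a constant $C_1$ with the following property. For every set $\mathcal V$, every pair $\theta,\theta'$ and every $L$, the difference $f=\mu_\theta-\mu_{\theta'}$ satisfies*

$$|f(\omega)-f(\omega')|\le C_1\rho^L\|f\|\qquad\text{whenever }\omega\sim_L\omega'.$$

*Proof.* See §SA.3. ∎

Fix $L$ with $C_1\rho^L\le1/4$. Whenever two models disagree about some counterfactual, there is an $L$-neighborhood on which $f$ has constant sign and magnitude at least $\|f\|/2$, whatever happens outside it. Overlap ensures that similar neighborhoods are observed. The fitted model still uses the whole network, but the groups used to test it need only radius $L$.

The last result shows that neither analyticity nor recurrence can be dropped. In particular, the rates do not follow from smoothness and finite dimension.

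**Proposition 3.** *Let $k=0$ and let treatments be independent fair coins. In each case below, there are two parameter sequences whose data distributions have vanishing total variation distance and whose global effects differ by the stated order.*

*(a) Order $(\log n)^{-2}$, in a model satisfying Assumptions 2–5 with one type and $\Gamma=[0,1]$, where $g_\gamma$ and each of its derivatives in $\gamma$ obey bounds of the form in Assumption 1(a) for real $\gamma$.*

*(b) Order $n^{-\zeta}/\log n$ with $\zeta=\log(1/\bar p)/\log(2/\bar p)$, in Example 1 with $\Delta=2$ and any $\bar p\in(0,1)$, when Assumption 4 is not imposed. The exponent is below $1/2$ if $\bar p>1/2$.*

*Proof.* See §SA.3. ∎

## 5 Conclusion

LL argue that decaying interference gives network confounding a low-dimensional structure. In models built from independent response types, a stronger property holds: the influence of distant units on the difference between two models is small relative to that difference. As a result, endogenous peer effects and network confounding leave the standard rates unchanged, even when the structural parameters are not identified. Unbounded degrees, unknown equilibrium selection in the outcome stage, and efficient computation remain open.

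# Supplementary Appendix

## SA.1 Verifying the Assumptions

**Proof of Proposition 1.** In both examples, the conditional mean in Assumption 2 follows from independence of the types.

*Example 1.* Fix a finite network and an assignment. Let $\bar{\mathcal C}_i$ contain $i$ and, if $i$ is sensitive, its cluster and that cluster's neighbors. Changing types outside $\bar{\mathcal C}_i$ changes neither this set nor the law of $Y_i$. Let $\mathcal C_j^*$ be the cluster that $j$ would belong to if it were sensitive, so $|\bar{\mathcal C}_j|\le(\Delta+1)|\mathcal C_j^*|$.

Suppose units are independently sensitive with probability at most $p'<1/(\Delta-1)$. Exploring the first $l$ members of $\mathcal C_j^*$ examines at most $(\Delta-1)l+1$ units other than $j$. Hence

$$P(|\mathcal C_j^*|>l)\le P\big(\mathrm{Bin}((\Delta-1)l+1,p')\ge l\big)\le Ce^{-cl}.\tag{3}$$

For $p_j\in\mathcal P_\epsilon$, we have $1\le\|p_j\|_1\le1+\epsilon$. Under the distribution $|p_j|/\|p_j\|_1$, sensitivity has probability at most $\bar p+\epsilon$. Let $\tilde E$ denote expectation under the product of these distributions.

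Split (1) according to the value of $\bar{\mathcal C}_o$, where $o$ is the ego. The weights of units outside this set sum to one, so $|M|\le\tilde E(1+\epsilon)^{|\bar{\mathcal C}_o|}$. By (3), this is bounded for small $\epsilon$.

Terms in which $\bar{\mathcal C}_o$ lies within distance $r-1$ of $o$ are the same for $G$ and $G^r$. All other terms require a path of $r$ sensitive units starting at $o$, which has probability at most $C((\Delta-1)(\bar p+\epsilon))^r$. Hölder's inequality, with a large exponent on $(1+\epsilon)^{|\bar{\mathcal C}_o|}$ and $\epsilon$ small, gives Assumption 1(a).

Changing $U_j$ affects only outcomes in $\mathcal C_j^*$, and these depend only on the types in that set and its neighbors. The same splitting bounds the sum in Assumption 1(b) by $\tilde E[|\mathcal C_j^*|(1+\epsilon)^{(\Delta+1)|\mathcal C_j^*|}]\le C$.

For the errors I use an inequality of Marton (Boucheron, Lugosi and Massart, 2013, Theorem 8.6). If $Z$ has independent coordinates and $F(z')-F(z)\le\sum_jc_j(z)1\{z_j\ne z_j'\}$ for all $z,z'$, then

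$$\log Ee^{F(Z)-EF(Z)}\le\tfrac12E\sum_jc_j(Z)^2.$$

Let $Z_j$ consist of $U_j$ and an independent uniform variable, and let each cluster randomize using the variable of its lowest-indexed member. For $F=t'Y$ we may take $c_j=\sum_i|t_i|1\{i\in\mathcal C_j^*\}$, because $j\in\bar{\mathcal C}_i$ implies $i\in\mathcal C_j^*$. Then

$$E\sum_jc_j^2\le\sum_it_i^2\sum_{j,i'}P(i,i'\in\mathcal C_j^*).$$

On the last event, $i$, $j$ and $i'$ are joined by a tree made of three paths from a common unit, with every unit other than $j$ sensitive. A given such tree with $l$ links has probability at most $\bar p^{\,l}$. Summing over paths, as in Aizenman and Newman (1984), bounds the inner sum by $\chi^3$, where $\chi=1+\Delta\bar p/(1-(\Delta-1)\bar p)$. So $\sigma^2=\chi^3$ works.

*Example 2.* Iterating the outcome equation writes $g_\gamma$ as the sum over $l\ge0$ of the expectation of $\lambda_{i_0}\cdots\lambda_{i_{l-1}}h_{i_l}$ along a simple random walk from the ego. For a given walk, this product involves at most $l+1+\Delta$ types. The $l$th term therefore contributes at most $C((\bar\lambda+\epsilon)(1+\epsilon))^l$ to (1). It is the same for $G$ and $G^r$ when $l<r$, which gives Assumption 1(a).

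The product involves $U_j$ only if the walk visits $j$ or a neighbor of $j$. Summed over either the ego or $j$, the probability of this is at most $C(l+1)$, since reversibility bounds the column sums of all powers of the transition matrix by $\Delta$. This gives Assumption 1(b). It also shows that changing $(U_j,\varepsilon_j)$ changes $Y_i$ by at most $K_{ij}$, for a matrix $K$ with bounded row and column sums. Hence $\sum_j(\sum_i|t_i|K_{ij})^2\le C\|t\|_2^2$, and the bounded differences inequality gives Assumption 2. ∎

## SA.2 Supporting Lemmas

**Lemma SA.1.** *Let $\mathcal B$ be a complex Banach space and $\mathcal B_1^*$ the unit ball of its dual. Let $z\mapsto\Phi_z\in\mathcal B$ be analytic on an open subset of $\mathbb C^N$ containing a compact set $Z$.*

*(a) There are functions $h_1,h_2,\dots$ on $\mathcal B_1^*$ with $\sum_l\|h_l\|_\infty<\infty$ such that, for each $z\in Z$ and some $|t_l(z)|\le1$,*

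$$\ell(\Phi_z)=\|\Phi_z\|_{\mathcal B}\sum_lt_l(z)h_l(\ell)\qquad\text{for all }\ell\in\mathcal B_1^*.$$

*(b) For every continuous norm $\|\cdot\|_0$ on $\mathcal B$, there is $C$ such that $\|\Phi_z\|_{\mathcal B}\le C\|\Phi_z\|_0$ on $Z$.*

*Proof.* (a) It suffices to work near one point, say $z=0$, and then pool the functions from a finite cover of $Z$. The ring of convergent power series in $N$ variables is Noetherian (Gunning and Rossi, 1965, Chapter II). So the ideal generated by the germs $\ell(\Phi_z)$, $\ell\in\mathcal B^*$, is generated by finitely many germs $\ell_s(\Phi_z)$ with $\ell_s\in\mathcal B_1^*$.

For an integer $m\ge1$, let $E_m$ be the set of $\ell\in\mathcal B^*$ that admit a power series identity

$$\ell(\Phi_z)=\sum_s\ell_s(\Phi_z)\sum_{\nu\in\mathbb N^N}H_{s\nu}z^\nu,\qquad|H_{s\nu}|\le m^{1+|\nu|}.\tag{4}$$

These sets are convex and symmetric, and they cover $\mathcal B^*$. They are also closed: along a convergent sequence of functionals, pass to a subsequence on which every $H_{s\nu}$ converges, and note that each Taylor coefficient in (4) is a finite sum.

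By Baire's theorem, some $E_m$ has an interior point and hence contains a ball around zero. Every $\ell\in\mathcal B_1^*$ therefore satisfies the identity in (4) with coefficients $|H_{s\nu}(\ell)|\le Cm^{|\nu|}$. On a small polydisc of radius at most $1/(2m)$,

$$\ell(\Phi_z)=\sum_{s,\nu}\big[\ell_s(\Phi_z)(2mz)^\nu\big]\,\big[(2m)^{-|\nu|}H_{s\nu}(\ell)\big].$$

The first bracket has modulus at most $\|\Phi_z\|_{\mathcal B}$. The second brackets have summable sup norms.

(b) The set $\{\sum_lt_lh_l:|t_l|\le1\}$ is compact in the sup norm, and $\mathcal B$ embeds isometrically in the bounded functions on $\mathcal B_1^*$. So the vectors $\Phi_z/\|\Phi_z\|_{\mathcal B}$ with $\Phi_z\ne0$ have compact closure in the unit sphere of $\mathcal B$. The norm $\|\cdot\|_0$ has a positive minimum on that closure. ∎

**Lemma SA.2.** *For every $q$ and $\eta>0$ there is $J$ such that every nonempty compact convex $K\subset\mathbb R^q$ contains points $b_1,\dots,b_J$ with $K\subseteq\{\sum_lx_lb_l:x\in\mathcal A\}$, where*

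$$\mathcal A=\Big\{x\in\mathbb R^J:\sum_lx_l=1,\ \sum_l|x_l|\le1+\eta\Big\}.$$

*Proof.* Choose $t\in(0,1/2)$ with $1/(1-2t)\le1+\eta$. Give the span of $K-K$ the norm whose unit ball is $K-K$. The set $K$ lies in a translate of this ball, so a volume comparison gives a $t$-net in $K$ of at most $(1+2/t)^q$ points. Each $a\in K$ then equals $b_l+t(a'-a'')$ for a net point $b_l$ and some $a',a''\in K$. Apply the same decomposition to $a'$ and $a''$, and iterate. The limiting coefficients sum to one and have absolute sum at most $\sum_{s\ge0}(2t)^s$. ∎

A *dyadic box* in $([0,1]^k)^m$ is a product of $m$ dyadic cubes, possibly of different sizes. Write $|Q|$ for its volume and $\langle\phi\rangle_Q$ for the average of $\phi$ over it.

**Lemma SA.3.** *Let $k\ge1$ and*

$$\phi(v_1,\dots,v_m)=\sum_{l_1,\dots,l_m=1}^qT_{l_1\dots l_m}\prod_{j=1}^ma_{l_j}(v_j),$$

*where $|T_{l_1\dots l_m}|\le B'$ and $\|a_l\|_\beta\le B'$. There is a dyadic box $Q$ with*

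$$|\langle\phi\rangle_Q|\ge c\|\phi\|_\infty,\qquad|Q|\ge c\|\phi\|_\infty^{k/\beta},$$

*where $c>0$ depends only on $(q,m,k,\beta,B')$.*

The exponent is $k/\beta$ rather than $mk/\beta$. This is why the size of the neighborhood does not enter the rate.

*Proof.* Assume $\phi\ne0$. Implicit constants depend only on $(q,m,k,\beta,B')$.

**Step 1.** Let $\mathcal D_h$ be the dyadic cubes of side $h$. For any Hölder function $e$,

$$\|e\|_\infty\lesssim\max_{Q\in\mathcal D_h}|\langle e\rangle_Q|+h^\beta\|e\|_\beta.\tag{5}$$

To see this, fix an integer $s_0$ with $2^{s_0}\ge\lceil\beta\rceil$. A polynomial of degree less than $\lceil\beta\rceil$ on a cube is determined by its averages over the $2^{s_0k}$ equal subcubes. Its sup norm is thus at most a constant times the largest absolute average. Apply this to a Taylor polynomial of $e$ on each dyadic cube of side $2^{s_0}h$. If $2^{s_0}h>1$, then (5) follows from $\|e\|_\infty\le\|e\|_\beta$.

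**Step 2.** On the span of the $a_l$, John's theorem shows that $\|\cdot\|_\infty$ and $\|\cdot\|_\beta$ are each within a factor $\sqrt q$ of a Euclidean norm. Diagonalizing the two Euclidean norms simultaneously gives a basis $e_1,e_2,\dots$ and numbers $1\lesssim\nu_1\le\nu_2\le\cdots$ with

$$\Big\|\sum_sx_se_s\Big\|_\infty\asymp\max_s|x_s|,\qquad\Big\|\sum_sx_se_s\Big\|_\beta\asymp\max_s\nu_s|x_s|.$$

On $E_s=\mathrm{span}(e_1,\dots,e_s)$ we have $\|e\|_\beta\lesssim\nu_s\|e\|_\infty$. By (5), there is a dyadic $h_s$ with $h_s^\beta\gtrsim1/\nu_s$ such that $\|e\|_\infty\lesssim\max_{Q\in\mathcal D_{h_s}}|\langle e\rangle_Q|$ on $E_s$.

By the Hahn–Banach theorem, the $s$th coordinate functional on $E_s$ coincides with some

$$\ell_s=\sum_{Q\in\mathcal D_{h_s}}c_{sQ}\langle\cdot\rangle_Q,\qquad\sum_Q|c_{sQ}|\lesssim1.$$

The matrix $(\ell_s(e_t))_{s,t}$ has bounded entries, a unit diagonal, and zeros for $t<s$. Its inverse is therefore bounded.

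**Step 3.** Write $\phi=\sum_{\mathbf t}x_{\mathbf t}\,e_{t_1}\otimes\cdots\otimes e_{t_m}$. The $t$th coordinate of each $a_l$ is $O(1/\nu_t)$, so $|x_{\mathbf t}|\lesssim\prod_j\nu_{t_j}^{-1}$. Let $y_{\mathbf s}=(\ell_{s_1}\otimes\cdots\otimes\ell_{s_m})\phi$. Only indices with $t_j\ge s_j$ for all $j$ contribute to $y_{\mathbf s}$, so $|y_{\mathbf s}|\lesssim\prod_j\nu_{s_j}^{-1}$.

The bounded inverse gives $\|\phi\|_\infty\lesssim\max_{\mathbf t}|x_{\mathbf t}|\lesssim\max_{\mathbf s}|y_{\mathbf s}|$. At a maximizing $\mathbf s$,

$$\|\phi\|_\infty\lesssim|y_{\mathbf s}|\lesssim\prod_jh_{s_j}^\beta.$$

Finally, $y_{\mathbf s}$ is a combination, with bounded total weight, of averages over dyadic boxes of volume $\prod_jh_{s_j}^k$. One of these boxes satisfies both claims. ∎

## SA.3 Proofs of Main Results

**Proof of Theorem 3.**

**Step 1.** Let $\mathcal K=\mathcal P^{\mathcal W}\times\mathcal P^{\mathcal W}\subset\mathbb R^q$, where $q=2|\mathcal W||\mathcal U|$. An element of $\mathcal K$ lists a type distribution for each $w$ under each of two models. Given $a_j=(p_j,p_j')\in\mathcal K$ for every unit, define

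$$F_{\gamma,\gamma'}(G,d,(a_j)_j)=M_\gamma\big(G,d,(p_j(W_j))_j\big)-M_{\gamma'}\big(G,d,(p_j'(W_j))_j\big).$$

By (1), $F$ is affine in each $a_j$. With $a(v)=(\pi(\cdot,v),\pi'(\cdot,v))$, we have $f(G,d,v)=F_{\gamma,\gamma'}(G,d,(a(v_j))_j)$.

**Step 2.** Take $J$ and $\mathcal A$ from Lemma SA.2 with $\eta=\epsilon/2$. Consider configurations $(G,d,x)$ in which each unit carries a value $x_j\in\mathcal A$. Let $\mathcal B$ be the Banach space of complex functions of these configurations that are affine in each $x_j$ and have finite norm

$$\|\varphi\|_{\mathcal B}=\sup_\omega|\varphi(\omega)|+\sup_L\sup_{\omega\sim_L\omega'}\rho^{-L}|\varphi(\omega)-\varphi(\omega')|.$$

Let $\|\varphi\|_0$ be the supremum of $|\varphi|$ over configurations in which every $x_j$ is a standard basis vector. This is a continuous norm on $\mathcal B$. Indeed, if $\|\varphi\|_0=0$, affinity shows that $\varphi$ vanishes whenever all but finitely many $x_j$ are basis vectors. Every configuration agrees with such a configuration up to any given radius, so $\varphi=0$.

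**Step 3.** For $z=(\gamma,\gamma',b_1,\dots,b_J)$ in the compact set $Z=\Gamma^2\times\mathcal K^J$, define

$$\Phi_z(G,d,x)=F_{\gamma,\gamma'}\Big(G,d,\big(\textstyle\sum_lx_{jl}b_l\big)_j\Big).$$

Each block of $\sum_lx_{jl}b_l$ has the form $p^++s(p^+-p^-)$ with $p^\pm\in\mathcal P$ and $0\le s\le\eta/2$. It is thus within $\epsilon/2$ of $\mathcal P$. It stays in $\mathcal P_\epsilon$ when the blocks of the $b_l$ receive complex perturbations that sum to zero and have $\ell_1$-norm less than $\epsilon/4$.

By Assumption 1(a), on a fixed complex neighborhood of $Z$, within the affine space where blocks sum to one, $\|\Phi_z\|_{\mathcal B}\le6C_0$ and each $z\mapsto\Phi_z(\omega)$ is holomorphic. Cauchy's formula shows that the Taylor coefficients lie in $\mathcal B$ and satisfy geometric bounds, so $\Phi$ is analytic as a map into $\mathcal B$. Lemma SA.1(b) gives

$$\|\Phi_z\|_{\mathcal B}\le C_1\|\Phi_z\|_0\qquad\text{for all }z\in Z.\tag{6}$$

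Neither $\mathcal V$ nor $(\theta,\theta')$ has entered the construction of $C_1$.

**Step 4.** Now fix $\mathcal V,\theta,\theta'$. Let $K$ be the closed convex hull of $a(\mathcal V)$, and choose $b_1,\dots,b_J\in K$ by Lemma SA.2. This determines $z\in Z$. Choose a map $v\mapsto x(v)\in\mathcal A$ with $a(v)=\sum_lx_l(v)b_l$. Then $f(G,d,v)=\Phi_z(G,d,(x(v_j))_j)$, and (6) gives

$$|f(\omega)-f(\omega')|\le C_1\rho^L\|\Phi_z\|_0\qquad\text{whenever }\omega\sim_L\omega'.$$

By affinity and continuity, $|F|\le\|f\|$ when finitely many $a_j$ lie in $K$ and the rest lie in $a(\mathcal V)$. Assumption 1(a) extends this bound to the case where all $a_j$ lie in $K$. Hence $\|\Phi_z\|_0\le\|f\|$. ∎

**Two consequences.** The remaining proofs use the following facts.

First, for finite $r\le r_i$, copy the treatments and covariates of $i$'s $r$-neighborhood onto a position in $\mathcal G$ with the same $r$-neighborhood. Assumption 1(a) and Theorem 3 then give

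$$|f(i,d)|\le\|f\|+C\rho^{r_i},\tag{7}$$

$$|f(i,d)-f(\omega)|\le C_1\rho^L\|f\|+C\rho^{r_i}\quad\text{if }\omega\sim_L(G_i,d,V).\tag{8}$$

Second, fix $L$. There are finitely many neighborhoods $H=G^L$ with $G\in\mathcal G$, up to isomorphism. With probability approaching one, each has a $(W,A)$-measurable set $I_H$ of at least $cn$ units whose $L$-neighborhoods are disjoint and isomorphic to $H$, and which satisfy $\rho^{r_i}\le Ce_n$. This follows from Assumption 4, Markov's inequality and greedy selection under the degree bound. For each $i\in I_H$, fix an isomorphism identifying its neighborhood with $H$.

Since $\hat w\le w(\mathcal I)$ for every $\mathcal I$, it suffices below to exhibit one good collection of groups. That collection may depend on latent variables.

**Proof of Theorem 1.** Steps 1–4 treat $k\ge1$.

**Step 1.** Add a point $*$ to $[0,1]^k$, with $\pi(w,*)=\int\pi(w,v)\,dv$. By (1), placing $*$ at a set of units averages $f$ over independent uniform covariates at those units. So $\|f\|$ is unchanged, and Theorem 3 applies on the enlarged space.

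Fix $L_1$ with $C_1\rho^{L_1}\le1/2$. Take any pair $\theta,\theta'$ with $N=\|f\|>0$, and a configuration $(G,d,v)$ without $*$ at which $|f|\ge3N/4$. Let $\phi$ be $f(G,d,\cdot)$ as a function of the covariates in $G^{L_1}$, with $*$ elsewhere. Theorem 3 gives $\|\phi\|_\infty\ge N/4$.

The function $\phi$ has the form in Lemma SA.3, with the $a_l$ being the constant function and the coordinates of $\pi$ and $\pi'$. Its coefficients are bounded by Cauchy's estimates and Assumption 1(a). Hence, for a constant $c_1\in(0,1]$, some dyadic box $Q$ satisfies

$$|\langle\phi\rangle_Q|\ge c_1N,\qquad|Q|\ge c_1N^{k/\beta}.$$

Now fix $L\ge L_1$ with $C_1\rho^L\le c_1/4$. Define $\psi$ like $\phi$ but with radius $L$, and extend $Q$ by the factor $[0,1]^k$ for each additional unit. Its volume is unchanged, $\langle\psi\rangle_Q=\langle\phi\rangle_Q$, and $\|\psi\|_\infty\le N$.

**Step 2.** For each neighborhood $H$ of radius $L$, each assignment $d$ on $H$, and each dyadic box $Q$ with $|Q|\ge c_1\delta_n^{k/\beta}$, define a group $I(H,d,Q)$. It contains the units $i\in I_H$ whose neighborhood has $R_j=1$ and $D_j^*=d_j$ at every unit and has covariate vector $V^*_{(i)}\in Q$. Let $\mathcal I$ collect these groups. There are at most $n^C$ of them.

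Given $(W,A)$, the units of $I_H$ belong to a given group independently with probability $(\kappa/2)^{|H|}|Q|$. Since $\beta>k/2$, there is $\iota>0$ with $\delta_n^{k/\beta}\ge n^{\iota-1/2}$ for large $n$. A Chernoff bound shows that, with probability approaching one, every group has size at least $cn|Q|$. Given a group's membership, its vectors $V^*_{(i)}$ are independent and uniform on $Q$.

**Step 3.** Let $\Psi_H$ be the set of all functions $\psi$ on $H$ that can arise in Step 1. Each is built from boundedly many Hölder functions and bounded coefficients. So $\Psi_H$ has a sup-norm $s$-net of log cardinality at most $Cs^{-k/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For each $s=2^l\delta_n\le2C_0$ with $l\ge0$, take a $(c_1s/16)$-net and keep its elements of sup norm at most $3s$. Consider each such element and each group with $|Q|\ge c_1s^{k/\beta}$ and size at least $cn|Q|$. By Hoeffding's inequality, the probability that some sample average differs from its mean by more than $c_1s/8$ is at most

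$$n^C\exp\big(Cs^{-k/\beta}-cns^{k/\beta}\big)\le n^C\exp\big(Cn^{1/2-\iota}-cn^{1/2+\iota}\big).$$

The sum over the $O(\log n)$ values of $s$ tends to zero. Apply this with $s\le N<2s$. With probability approaching one, for all pairs with $N\ge\delta_n$ simultaneously, the function $\psi$ and group $I$ determined by Step 1 satisfy

$$\Big|\frac1{|I|}\sum_{i\in I}\psi(V^*_{(i)})-\langle\psi\rangle_Q\Big|\le\frac{c_1N}4.$$

**Step 4.** By (8), $|f(i,D)-\psi(V^*_{(i)})|\le c_1N/4+Ce_n$ for $i\in I$. If also $\|f(\cdot,D)\|_{\mathcal I}\le2$, then

$$\frac{c_1N}2-Ce_n\le\Big|\frac1{|I|}\sum_{i\in I}f(i,D)\Big|\le C\sqrt{\frac{\log n}{n\delta_n^{k/\beta}}}=C\delta_n.$$

Thus every pair in the definition of $w(\mathcal I)$ has $\|f\|\le C(\delta_n+e_n)$. Both claims follow from (7) and Assumption 4.

**Step 5.** If $k=0$, take $L=L_1$ and the groups $I(H,d)$, defined as before without $Q$. There are boundedly many, and each has size at least $cn$ with probability approaching one. Choose $\omega$ with $|f(\omega)|\ge3\|f\|/4$. By (8), for one choice of sign,

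$$\pm f(i,D)\ge\|f\|/4-Ce_n\tag{9}$$

throughout the group matching $\omega$. So $\|f(\cdot,D)\|_{\mathcal I}\le2$ implies $\|f\|\le C(n^{-1/2}+e_n)$, and (7) applies again. ∎

**Proof of Theorem 2.** Let $\mathcal F$ be generated by $(W,A,S,R,D^*)$, together with $D$ in case (a). Given $\mathcal F$, the $V_i$ are independent, each with its law given $(W_i,S_i)$. Define $\bar\theta=(\gamma,\bar\pi)$ by

$$\bar\pi(w,s)=E[\pi(w,V_i)\mid W_i=w,S_i=s]\in\mathcal P.$$

This is a parameter with covariate space $\mathcal S$. By (1), $E[\mu_\theta(i,d)\mid\mathcal F]=\mu_{\bar\theta}(i,d)$ for every $\mathcal F$-measurable $d$, where the right side uses $S$ as covariates.

**Step 1.** I claim that for every $\mathcal F$-measurable group $I$ and assignment $d$,

$$E\Big[\sup_{\theta\in\Theta}\Big|\sum_{i\in I}\big(\mu_\theta(i,d)-\mu_{\bar\theta}(i,d)\big)\Big|\ \Big|\ \mathcal F\Big]\le C\sqrt n.\tag{10}$$

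Fix a type $u_0$. Replacing $V_j$ by $V_j'$ changes $\sum_{i\in I}\mu_\theta(i,d)$ by

$$\sum_u\big[\pi(W_j,V_j')(u)-\pi(W_j,V_j)(u)\big]\Lambda_{ju},$$

where $\Lambda_{ju}=\sum_{i\in I}[M_\gamma(G_i,d,p^{j,u})-M_\gamma(G_i,d,p^{j,u_0})]$ at $p_l=\pi(X_l)$. By Assumption 1(b), $\Lambda_{ju}$ is holomorphic and bounded by $C_0$ for $\gamma\in\Gamma_\epsilon$ and $p_l\in\mathcal P_\epsilon$. The Schwarz lemma, applied on the complex line through two parameter values, shows that it is $C$-Lipschitz in $\theta$ for the sup norm.

The sum at $\theta$ therefore has bounded differences $C$, and the difference of the sums at $\theta$ and $\theta'$ has bounded differences $C\|\theta-\theta'\|_\infty$. So the centered process has sub-Gaussian increments at scale $C\sqrt n\|\theta-\theta'\|_\infty$. The entropy integral of $\Theta$ is finite because $\beta>k/2$. Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives (10).

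**Step 2.** Fix $L$ with $C_1\rho^L\le1/4$. Configurations with covariate space $\mathcal S$ fall into finitely many $\sim_L$ classes. Choose a representative $(G,d,s)$ of each, with $G$ finite in case (b). Let $H=G^L$ in case (a). In case (b), let $H=G^{L'}$, where $L'\ge L$ exceeds the radius of every representative, so that the units of $I_H$ have components isomorphic to $G$.

For each class, form the group of units in $I_H$ for which $R=1$, $D^*=d$ and $S=s$ throughout $H$. Let $\mathcal I$ collect these groups. They are $\mathcal F$-measurable, boundedly many, and each of size at least $cn$ with probability approaching one. On them, $\mu_\theta(i,D)=\mu_\theta(i,\tilde d)$ for the $\mathcal F$-measurable assignment $\tilde d=D$ in case (a) and $\tilde d=D^*$ in case (b).

**Step 3.** Let $\bar f=\mu_{\bar\theta}-\mu_{\bar\theta'}$. Applying (8) with covariate space $\mathcal S$, some group satisfies

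$$\Big|\frac1{|I|}\sum_{i\in I}\bar f(i,\tilde d)\Big|\ge\frac{\|\bar f\|}2-Ce_n.$$

By (10), the left side is $O_p(n^{-1/2})$ uniformly over pairs with $\|f(\cdot,D)\|_{\mathcal I}\le2$. Hence $\|\bar f\|=O_p(n^{-1/2})$ uniformly over those pairs. Applying (10) to the whole population at $d^1$ and $d^0$, and then (7), gives

$$|\tau_\theta-\tau_{\theta'}|\le2\|\bar f\|+Ce_n+O_p(n^{-1/2})=O_p(n^{-1/2}),$$

with the same uniformity. ∎

**Proof of Proposition 2.** When $e_n=0$, every $G_i$ is isomorphic to an element of $\mathcal G$. Apply Lemma SA.1(a) to $(\theta,\theta')\mapsto\mu_\theta-\mu_{\theta'}$, viewed as a map into the bounded functions on configurations. It is analytic by the argument in Step 3 of the proof of Theorem 3. Let $h_{li}$ be the value of $h_l$ at the functional that evaluates at $(G_i,D)$.

For $f=\mu_{\tilde\theta}-\mu_{\theta_0}$, (9) and the definition of $\tilde\theta$ give, with probability approaching one,

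$$cn\|f\|^2\le\sum_if(i,D)^2\le2\sum_i\xi_if(i,D)\le2\|f\|\sum_l\Big|\sum_i\xi_ih_{li}\Big|.$$

By Assumption 2, the last sum has conditional expectation at most $\sigma\sqrt n\sum_l\|h_l\|_\infty$. Hence $\|f\|=O_p(n^{-1/2})$. ∎

**Proof of Proposition 3.** (a) Take smooth functions $\chi_r$, $r\ge1$, with values in $[0,1]$ and disjoint supports in $(0,\infty)$, such that $\chi_r(1/r)=1$ and the $l$th derivative is $O(r^{2l})$. Set

$$g_\gamma(G,d)=\sum_{r\ge1}\chi_r(\gamma)\,4^{-r}\,1\{d_j=1\text{ for all }j\in G^r\},$$

and add independent standard normal errors. This function and its derivatives satisfy the stated bounds with $\rho=1/2$.

Use constant $W_i$ and a sequence of 3-regular networks with girth at least $\log_2n-O(1)$ (Erdős and Sachs, 1963). These satisfy Assumption 4. Let $r=\lceil\log_2(2\log_2n)\rceil$. For large $n$, every $r$-neighborhood has at least $2\log_2n$ units, so the probability that any is fully treated is at most $1/n$. Outside that event, the data coincide under $\gamma=0$ and $\gamma=1/r$. The global effects differ by $4^{-r}\asymp(\log n)^{-2}$.

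(b) Let $r=\lceil\log n/\log(2/\bar p)\rceil$. The network consists of $\lfloor n/r\rfloor$ disjoint paths of $r$ units, with the remaining units isolated. The covariate $W_i$ marks the first and last unit of each path. The ordered actions are uninformed, informed and adopt, and $Y_i$ indicates adoption.

A first unit is informed exactly when treated. Any other unit is a listener with probability $\bar p$ and otherwise stays uninformed. A listener becomes informed exactly when it is treated and has a neighbor who is at least informed. Under one parameter, nobody adopts. Under the other, a last unit adopts whenever it would have become informed. The least equilibrium is played.

The data coincide unless some path is fully treated and all its units after the first are listeners. This has probability at most $(n/r)2^{-r}\bar p^{\,r-1}\le1/(r\bar p)\to0$. The global effects differ by $\lfloor n/r\rfloor\bar p^{\,r-1}/n\asymp n^{-\zeta}/\log n$. ∎

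## References

Aizenman, M., and C. M. Newman (1984). "Tree Graph Inequalities and Critical Behavior in Percolation Models." *Journal of Statistical Physics* 36.

Armstrong, T. B., and M. Kolesár (2021). "Finite-Sample Optimal Estimation and Inference on Average Treatment Effects Under Unconfoundedness." *Econometrica* 89.

Auerbach, E., and M. Tabord-Meehan (2021). "The Local Approach to Causal Inference under Network Interference." arXiv:2105.03810.

Bhattacharya, S., and S. Sen (2024). "Causal Effect Estimation under Network Interference with Mean-Field Methods." arXiv:2407.19613.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cârstea, C. I. (2026). "Hölder Stability from Exact Uniqueness for Finite-Dimensional Analytic Inverse Problems." arXiv:2605.06354.

Dobrushin, R. L., and S. B. Shlosman (1987). "Completely Analytical Interactions: Constructive Description." *Journal of Statistical Physics* 46.

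Donoho, D. L. (1994). "Statistical Estimation and Optimal Recovery." *Annals of Statistics* 22.

Emmenegger, C., M.-L. Spohn, T. Elmer, and P. Bühlmann (2025). "Treatment Effect Estimation with Observational Network Data Using Machine Learning." *Journal of Causal Inference* 13.

Erdős, P., and H. Sachs (1963). "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl." *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg* 12.

Françoise, J.-P., and Y. Yomdin (1997). "Bernstein Inequalities and Applications to Analytic Geometry and Differential Equations." *Journal of Functional Analysis* 146.

Gunning, R. C., and H. Rossi (1965). *Analytic Functions of Several Complex Variables*. Prentice-Hall.

Leung, M. P. (2019). "Inference in Models of Discrete Choice with Social Interactions Using Network Data." arXiv:1911.07106.

Leung, M. P. (2022a). "Causal Inference Under Approximate Neighborhood Interference." *Econometrica* 90.

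Leung, M. P. (2022b). "Rate-Optimal Cluster-Randomized Designs for Spatial Interference." *Annals of Statistics* 50.

Leung, M. P. (2024). "Identifying Treatment and Spillover Effects Using Exposure Contrasts." arXiv:2403.08183.

Leung, M. P., and P. Loupos (2022). "Graph Neural Networks for Causal Inference Under Network Confounding." arXiv:2211.07823.

Menzel, K. (2025). "Fixed-Population Causal Inference for Models of Equilibrium." arXiv:2501.19394.

Ogburn, E. L., O. Sofrygin, I. Díaz, and M. J. van der Laan (2024). "Causal Inference for Social Network Data." *Journal of the American Statistical Association* 119.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). "Semiparametric Minimax Rates." *Electronic Journal of Statistics* 3.

Sontag, E. D. (2002). "For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification." *Journal of Nonlinear Science* 12.

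Stone, C. J. (1982). "Optimal Global Rates of Convergence for Nonparametric Regression." *Annals of Statistics* 10.

Tchetgen Tchetgen, E. J., I. R. Fulcher, and I. Shpitser (2021). "Auto-G-Computation of Causal Effects on a Network." *Journal of the American Statistical Association* 116.

van der Vaart, A. W., and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Y., C. Gu, and T. Otsu (2024). "Graph Neural Networks: Theory for Estimation with Application on Network Heterogeneity." arXiv:2401.16275.
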